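# Emptying of overfitted location mixtures without regularity conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** Rousseau and Mengersen proved that the posterior distribution empties the extra components of an overfitted mixture if the kernel is regular and the Dirichlet parameter $\alpha$ is below $d/2$. We ask what remains true for location mixtures on $\mathbb R^d$ with an arbitrary kernel. If $\alpha<d/4$, the smallest weight vanishes at least at the rate $n^{-(d-4\alpha)/(2d-4\alpha)}$, up to logarithms. If $(r+1)\alpha<d/2$, all $r$ extra weights vanish. Both statements hold for almost every true parameter, and for every true parameter if the Fisher information is finite. Symmetric beta kernels show that neither the value $d/4$ nor the exponent can be improved. For $d=1$ and two true components we construct two further kernels. The first shows that $r\alpha$ must be bounded if all extra weights are to vanish for every kernel. The second is smooth and uniformly close to the Cauchy density, and prevents complete emptying for every $\alpha$ on a dense $G_\delta$-set of true parameters.

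*Keywords*: Bayesian methods; Dirichlet prior; Lower bounds; Mixture models; Non-regular models; Overfitting

## 1. Introduction

A common way to avoid choosing the order of a mixture is to fit too many components and to let a sparse Dirichlet prior remove the surplus (van Havre *et al.*, 2015; Malsiner-Walli *et al.*, 2016). The justification is a theorem of Rousseau and Mengersen (2011). If the component parameter has dimension $d$ and every Dirichlet parameter is below $d/2$, the extra weights are of order $n^{-1/2}$ *a posteriori*, up to logarithms.

That theorem requires strong identifiability, three derivatives of the kernel, and moment conditions on envelopes of likelihood ratios. Strong identifiability has been studied extensively (Chen, 1995; Ho and Nguyen, 2016), whereas conditions of the other two kinds have been carried over into later work. Alamichel *et al.* (2022) retain them for multinomial process priors. Ascolani (2026) treats Dirichlet process mixtures of positive $C^3$ location kernels with polynomially bounded log-derivatives, and Pham *et al.* (2026) study variational approximations under an envelope condition. Consistency without regularity is known when the prior gives positive probability to the true order (Nobile, 1994; Miller, 2022). Those results rest on the theorem of Doob (1949). They give no rate, and they do not apply to an overfitted model, in which the true order has prior probability 0.

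We remove the regularity conditions altogether for the location mixture

$$f_\theta(x)=\sum_{j=1}^k p_j\,g(x-\gamma_j),\qquad x\in\mathbb R^d,\quad\theta=(p_1,\dots,p_k,\gamma_1,\dots,\gamma_k).\tag{1}$$

The data $X^n=(X_1,\dots,X_n)$ are independent with density

$$f_0(x)=\sum_{i=1}^{k_0}p_i^0\,g(x-\gamma_i^0),\qquad r=k-k_0\ge1.\tag{2}$$

An emptying theorem holds for every density $g$, at almost every true parameter, but it is weaker than the regular one in three ways. The threshold is lower and the rate slower. The condition for emptying all the extra components involves the sum of the Dirichlet parameters instead of their maximum. Finally, there may be exceptional true parameters. Most of the paper is devoted to showing that each of these losses is real.

Section 2 states the results, Section 3 describes the three examples and Section 4 lists what is left open. The proofs are in Appendices A–D.

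## 2. Emptying for an arbitrary kernel: main results

### 2.1. Assumptions and notation

The following assumptions are in force throughout.

*Assumption 1.* Kernel: $g$ is a probability density on $\mathbb R^d$.

*Assumption 2.* Prior: under $\Pi=\Pi_k$ the weights follow the Dirichlet distribution $\mathcal D(\alpha,\dots,\alpha)$. The locations are independent of each other and of the weights. They have a common density $\pi$ on an open set $\Gamma\subset\mathbb R^d$, on which $\pi$ is bounded, continuous and positive.

*Assumption 3.* Truth: $\theta_0$ belongs to the set $\Theta^*$ of $k_0$-component parameters with positive weights and distinct locations in $\Gamma$.

'Almost every' refers to Lebesgue measure on $\Theta^*$, whose dimension is $d_0=dk_0+k_0-1$. We say that $g$ has *finite Fisher information* if $\sqrt g$ has a square integrable weak gradient.

Write $P^\pi(\cdot\mid X^n)$ for the posterior distribution and $p_{(1)}\ge\dots\ge p_{(k)}$ for the ordered weights. A small value of $p_{(k)}$ reveals that the model is overfitted, and a small value of $p_{(k_0+1)}$ means that emptying is *complete*. A weight $p$ has *exact order* $b_n$ if

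$$\lim_{M\to\infty}\limsup_n E_0\,P^\pi\big(p/b_n\notin[1/M,M]\mid X^n\big)=0 .$$

### 2.2. Main results: what holds for every kernel, and what fails

**Theorem 1.** Let $s\in\{1,\dots,r\}$ satisfy $2\alpha(r+s)<sd$, and set

$$\rho_s=\frac{d-2\alpha(1+r/s)}{2d-4\alpha}.$$

There is a constant $C=C(d,\alpha,r,s)$ such that, for every density $g$,

$$P^\pi\big\{p_{(k_0+s)}>n^{-\rho_s}(\log n)^C\mid X^n\big\}\to0$$

(a) almost surely, for almost every $\theta_0$, and

(b) in probability, for every $\theta_0$, if $g$ has finite Fisher information.

Taking $s=r$, the smallest weight vanishes when $\alpha<d/4$, with exponent $\rho_r=(d-4\alpha)/(2d-4\alpha)$. Taking $s=1$, emptying is complete when $(r+1)\alpha<d/2$, and in particular when the total mass $k\alpha$ is below $d/2$.

**Theorem 2.** Let $g_\beta(x)\propto(1-|x|^2)_+^{\beta-1}$ with $\beta>2$ and $\beta\ne4$. This kernel has finite Fisher information. Suppose that the true locations are at mutual distances greater than 2. Then each of the $r$ smallest weights has exact order

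$$b_n=\begin{cases}n^{-1}&\text{if }\alpha<d/\beta,\\ n^{-(\beta-4)/(2\beta-4)}&\text{if }\beta>4\text{ and }d/\beta<\alpha<d/2,\\ 1&\text{if }\beta<4\text{ and }\alpha>d/\beta.\end{cases}$$

After rescaling the kernel if necessary, the separation condition holds on a non-empty open subset of $\Theta^*$. Hence the case $s=r$ of theorem 1 is sharp for all $d$, $k_0$ and $r$.

(i) If $\alpha>d/4$, take $\max(2,d/\alpha)<\beta<4$. Then no component is emptied.

(ii) If $\alpha\le d/4$, let $\beta$ decrease to $d/\alpha$. Then $(\beta-4)/(2\beta-4)$ decreases to $(d-4\alpha)/(2d-4\alpha)$. In particular, no $\alpha>0$ guarantees the rate $n^{-1/2}$.

For $r\ge2$ one might hope that $\alpha<d/4$ still gives complete emptying. It does not.

**Theorem 3.** Let $d=1$, $k_0=2$ and $\Gamma=(0,20)$. There is a kernel with finite Fisher information that has the following property. Let $\alpha\le1/4$ and $r\alpha\ge10$. For almost every $\theta_0$ with $8.9<\gamma_2^0-\gamma_1^0<9.1$, the weight $p_{(3)}$ has exact order 1 along a subsequence of sample sizes.

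In this setting, let $\alpha^*(r)$ be the supremum of the values of $\alpha$ for which emptying is complete for every kernel and almost every $\theta_0$. Theorems 1–3 give

$$\frac1{2(r+1)}\le\alpha^*(r)\le\min\Big(\frac14,\frac{10}r\Big).\tag{3}$$

Thus no fixed $\alpha$ serves for all $k$, in contrast with the regular case. The last theorem shows that 'almost every' cannot be deleted from theorem 1, part (a).

**Theorem 4.** Let $d=1$, $k_0=2$ and $0<\eta<1/2$, and let $g_*$ be the Cauchy density. There are a $C^\infty$ density $g$ with $|g/g_*-1|\le\eta$ and a dense $G_\delta$-subset of $\Theta^*$ with the following property. For every $\theta_0$ in this subset, every $k\ge3$ and every $\alpha>0$,

$$P^\pi\Big\{\sum_{j\ge3}p_{(j)}>\tfrac1{10}\min(p_1^0,p_2^0)\ \Big|\ X^n\Big\}\to1$$

in probability along a subsequence of sample sizes.

The proof also shows that the Bayes factor of $k$ against two components tends to infinity along this subsequence. The null set in the theorems of Nobile (1994) and Miller (2022) can therefore be topologically generic. All three kernels violate assumption 2 of Rousseau and Mengersen (2011), so there is no conflict with their theorem.

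The value $d/4$ arises as follows. Splitting a component costs a factor of $n^{-d/4}$ or smaller in prior mass, because low frequencies detect the spread of a cluster for any kernel. In a regular model an extra weight of order $n^{-1/2}$ is invisible, so emptying costs $n^{-\alpha/2}$. In general only a weight of order $n^{-1}$ is invisible, and emptying may cost $n^{-\alpha}$. For an arbitrary kernel we cannot estimate the marginal likelihood itself. We compare it instead with the marginal likelihood of the $k_0$-component model, by a martingale argument.

## 3. Examples

### 3.1. Symmetric beta kernels

For $g_\beta$, a component of weight $p$ at a small distance $u$ from a true location puts mass of order $pu^\beta$ outside the support of $f_0$. It also adds $pu^2$ to the spread of its cluster. The data tolerate $n^{-1}$ for the first quantity and $n^{-1/2}$ for the second, so the admissible distance is

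$$R(p)=\min\{1,(np)^{-1/\beta},(np^2)^{-1/4}\}.\tag{4}$$

The order $b_n$ in theorem 2 is the maximizer of $p^\alpha R(p)^d$.

### 3.2. A kernel for which one split makes room for many small components

Let $\psi$ be the sum of four copies of $(1-x^2)_+^2$, mapped affinely onto the intervals $[-20,0]$, $[2,5]$, $[8,10]$ and $[12,30]$. Let $\chi$ be the square of a smooth function that equals 1 on $[-1,1]$, is positive on $(-1.5,1.5)$ and vanishes elsewhere.

Starting from $n_0=1$, put $H_m=2^{-m}n_{m-1}^{-2}$ and choose a perfect cube $n_m\ge\exp(1/H_m)$. At stage $m$ write

$$n=n_m,\qquad\xi=n^{1/3},\qquad\nu=n^{-2/3},\qquad\mu=n^{-5/6},$$

and define

$$g_m(x)=\psi(x)+\chi(x-6.5)+\nu\chi(x-10.5)(1+\cos\xi x)+\mu\chi(x-1.5)(2+\cos\xi x).$$

The kernel of theorem 3 is

$$g(x)\propto\psi(x)+\sum_{m\ge1}H_m\,g_m(x-100m).\tag{5}$$

Its Fisher information is finite, because $f\mapsto\int f'^2/f$ is subadditive and $\nu\xi^2=1$.

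In block $m$ of $f_0$ the first true component has a row of narrow troughs, whose floor is supplied by the second. Small extra components add mass to the troughs, where it is easily detected. Splitting the second true component lowers the floor and makes room for this mass. The split is paid for once, whereas each of the other $r-1$ extra components gains a power of $n$.

### 3.3. A perturbed Cauchy kernel

Let $\Phi$ be smooth, even and supported in $1\le|x|\le2$, with $\int\Phi^2=1$. At stage $m$ write

$$n=n_m,\qquad q=4^m,\qquad N=\lceil(\log n)^2\rceil,\qquad\xi_l=2\pi q^{n+l}.$$

The kernel of theorem 4 is

$$g=g_*+\sum_{m\ge1}g_m,\qquad g_m(x)=(nq)^{-1/2}\,\Phi(x/q)\sum_{l=1}^N\sin(\xi_lx).\tag{6}$$

Put $n_0=1$ and $g_{<m}=g_*+\sum_{m'<m}g_{m'}$. The increasing sequence $n_m$ is chosen inductively, so large that

$$|g_m|\le\eta\,2^{-m}g_*/n_{m-1},\qquad q+\sup(|g_{<m}'|/g_*)\le\log n_m.\tag{7}$$

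The $g_m$ are odd and the sum is locally finite. Hence $g$ is a smooth density with $|g/g_*-1|\le\eta$.

A sample of size $n_m$ measures the $N$ numbers $\sum_jp_j\exp(\mathrm i\xi_l\gamma_j)$ with precision $1/q$. Under the prior these behave like independent planar random walks with step lengths $p_j$. The density of a three-step walk has logarithmic singularities; see Borwein *et al.* (2012) for equal steps. If all $N$ true values lie near such a singularity, the split model gains a factor of order $\log q$ at each frequency.

## 4. Discussion

For location mixtures, the choice $\alpha=a/k$ with $a<d/2$ gives complete emptying at almost every true parameter, with no condition on the kernel to be checked. Theorem 2 with $k=2$ shows that $d/2$ cannot be increased in this rule. Theorem 3 shows that some bound on the total mass $a$ is needed, even when the Fisher information is finite. Theorem 2 also warns against identifying empty components by a cut-off close to $n^{-1/2}$, since extra weights can vanish much more slowly.

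Several points remain open. For $r\ge2$, expression (3) gives the order of the threshold for complete emptying but not its value. At $\alpha=d/4$ we have excluded a universal polynomial rate, but we have not decided whether the smallest weight always vanishes. Theorems 3 and 4 concern $d=1$ and $k_0=2$, and they establish failure only along subsequences. We do not know whether $\alpha<d/4$ suffices for complete emptying when $k_0=1$ and $r\ge2$.

## Appendix A: Proof of theorem 1

Put $\delta=n^{-1/2}$ and $\langle\gamma\rangle=\min(1,\min_i|\gamma-\gamma_i^0|)$. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$ or on the stage $m$.

For non-negative functions let $h^2(f,\tilde f)=\int(f^{1/2}-\tilde f^{1/2})^2$. We use the subadditivity $h^2(\sum f_j,\sum\tilde f_j)\le\sum h^2(f_j,\tilde f_j)$, which has the following consequence.

(F) If $g$ has finite Fisher information, moving the locations by $O(x)$ and multiplying the weights by $1+O(x)$ moves $f_\theta$ by $O(x)$ in the distance $h$.

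### A.1. Two lemmas

Choose $t_0>0$ such that the characteristic function of $g$ satisfies $|\hat g(t)|\ge1/2$ for $|t|\le t_0$. Let $\|\cdot\|$ be the $L_2$-norm on this ball, and put

$$\varphi_\theta(t)=\sum_jp_je^{\mathrm it\cdot\gamma_j},\qquad\hat\varphi_n(t)=\frac1{n\hat g(t)}\sum_{i=1}^ne^{\mathrm it\cdot X_i},\qquad D(\theta,\theta')=\|\varphi_\theta-\varphi_{\theta'}\|.$$

Under $P_\theta$ the variable $\|\hat\varphi_n-\varphi_\theta\|$ has mean $O(\delta)$, and changing one observation alters it by $O(1/n)$. The bounded differences inequality gives, uniformly in $\theta$,

$$P_\theta(\|\hat\varphi_n-\varphi_\theta\|>x)\le Ce^{-cnx^2}.\tag{8}$$

We abbreviate $D(\theta,\theta_0)$ to $D$. Let $I_i$ be the set of $j$ with $|\gamma_j-\gamma_i^0|<u_0$, where $u_0$ is the smaller of $1/4$ and a third of the least distance between true locations. The next lemma is a band-limited version of inequalities known for smooth kernels (Chen, 1995; Gassiat and van Handel, 2014).

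**Lemma 1.** Uniformly in $\theta$, and for $\theta_0$ in compact subsets of $\Theta^*$,

$$\sum_jp_j\langle\gamma_j\rangle^2+\sum_i\Big|\sum_{j\in I_i}p_j-p_i^0\Big|+\sum_i\Big|\sum_{j\in I_i}p_j(\gamma_j-\gamma_i^0)\Big|\lesssim D.$$

*Proof.* Let $\omega$ be the characteristic function of a smooth symmetric density supported in $|t|\le t_0/k_0$. Then $1-\omega(\gamma)\asymp\min(1,|\gamma|^2)$. With $\omega_i=\omega(\cdot-\gamma_i^0)$, consider

$$u=1-\prod_i(1-\omega_i),\qquad v_i=\omega_i\prod_{l\ne i}(1-\omega_l),\qquad(\gamma-\gamma_i^0)\,v_i(\gamma).$$

These are Schwartz functions with spectrum in $|t|\le t_0$. By the Cauchy–Schwarz inequality, their integrals against the difference of the two mixing measures are $O(D)$.

Since $1-u\asymp\langle\gamma\rangle^2$, the function $u$ bounds the first sum. The other two functions agree with their first-order Taylor polynomials at $\gamma_i^0$ up to $O(\langle\gamma\rangle^2)$ when $|\gamma-\gamma_i^0|<u_0$, and are $O(\langle\gamma\rangle^2)$ elsewhere. As $v_i(\gamma_i^0)\ge c$, the function $(\gamma-\gamma_i^0)v_i$ bounds the third sum, and $v_i$ then bounds the second. ∎

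Suppose that $D\le x$ with $x$ small. Call the heaviest member of each $I_i$ its *leader*, and the other $r$ components the *extras*. Leaders have weight at least $c$. Given the extras, lemma 1 confines the $d_0$ free co-ordinates of the leaders to a set of volume $O(x^{d_0})$. Summing over labellings, we obtain for every permutation invariant set $\mathcal A$

$$\Pi(D\le x,\ \text{extras}\in\mathcal A)\lesssim x^{d_0}\int_{\mathcal A}\prod_{j=1}^rp_j^{\alpha-1}\pi(\gamma_j)\,\mathrm dp_j\,\mathrm d\gamma_j.\tag{9}$$

Let $L_n(B)=\int_B\prod_if_\theta(X_i)\,\mathrm d\Pi(\theta)$, let $L_n$ be the integral over all $\theta$, and put $f_0^n=\prod_if_0(X_i)$. For every event $E$, Fubini's theorem gives

$$E_0\{1_E\,L_n(B)/f_0^n\}\le\int_BP_\theta(E)\,\mathrm d\Pi(\theta).\tag{10}$$

The second lemma is the usual testing argument (Le Cam, 1973; Ghosal *et al.*, 2000).

**Lemma 2.** If $nh^2(f_\theta,f_0)\le\varepsilon^2$ for all $\theta\in S$, then

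$$E_0P^\pi(B\mid X^n)\le P_0(E^{\mathrm c})+2\varepsilon+\frac2{\Pi(S)}\int_BP_\theta(E)\,\mathrm d\Pi(\theta).$$

*Proof.* The density $L_n(S)/\Pi(S)$ is within $\varepsilon$ of $f_0^n$ in total variation. Hence $L_n\ge\Pi(S)f_0^n/2$ with $P_0$-probability at least $1-2\varepsilon$. Now apply inequality (10). ∎

We shall also use the following remark. Suppose that $P_\theta(E)\lesssim e^{-c\Delta(\theta)}$ for some function $\Delta$, and that $\Pi(B,\Delta\le\Lambda)\lesssim\Lambda^Cb$ for $1\le\Lambda\le(\log n)^2$. Summing over integer values of $\Lambda$ gives

$$\int_BP_\theta(E)\,\mathrm d\Pi\lesssim b+e^{-c(\log n)^2}.\tag{11}$$

### A.2. Completion of the proof

Let $B_n=\{p_{(k_0+s)}>\varepsilon_n\}$ with $\varepsilon_n=n^{-\rho_s}(\log n)^C$. Let $x_n=K(\log n/n)^{1/2}$, with $K$ so large that the bound (8) at $x_n$ is $O(n^{-d_0-\alpha r-1})$.

On $B_n$ at least $s$ extras have weight above $\varepsilon_n$. If $D\le x$, lemma 1 confines an extra of weight $p$ to a set of $\pi$-measure $O[\min\{1,(x/p)^{d/2}\}]$. Since $\alpha<d/2$, inequality (9) gives

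$$\Pi(B_n,\ D\le3x_n)\lesssim x_n^{d_0+\alpha(r-s)}\big(x_n^{d/2}\varepsilon_n^{\alpha-d/2}\big)^s\lesssim x_n^{d_0}\,n^{-\alpha r}(\log n)^{-4}.\tag{12}$$

The powers of $n$ match by the definition of $\rho_s$, and the power of $\log n$ is obtained by taking $C$ large.

*Part (b).* Let $S$ be the set on which the first $k_0$ components are within $\varepsilon\delta$ of the truth and the other weights are below $\varepsilon^2/n$. Then $\Pi(S)\ge c(\varepsilon)\delta^{d_0}n^{-\alpha r}$, and $nh^2\lesssim\varepsilon^2$ on $S$ by (F).

Take $E=\{\|\hat\varphi_n-\varphi_{\theta_0}\|\le K'\delta\}$ and $\Delta=D/\delta$, so that $P_\theta(E)\lesssim e^{-c\Delta}$. The calculation in expression (12), with $\Lambda\delta$ in place of $x_n$, allows us to apply inequality (11) with $b=\delta^{d_0}n^{-\alpha r}(\log n)^{-4}$. In lemma 2 let $n\to\infty$, and then $K'\to\infty$ and $\varepsilon\to0$.

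*Part (a).* Let $Q=\int P_{\theta'}^\infty\,\mathrm d\Pi_{k_0}(\theta')$, and let $L_n^0$ be the density of $X^n$ under $Q$.

Under $\Pi$ the variable $U=\sum_{j>k_0}p_j$ has the beta distribution with parameters $r\alpha$ and $k_0\alpha$. It is independent of the parameter $\theta'$ formed by the first $k_0$ components with renormalized weights, and $\theta'\sim\Pi_{k_0}$. As $f_\theta\ge(1-U)f_{\theta'}$, every sample satisfies

$$L_n\ge E\{(1-U)^n\}\,L_n^0\gtrsim n^{-\alpha r}L_n^0.\tag{13}$$

Fix a compact set $\mathcal K\subset\Theta^*$, and let $N$ run through the powers of 2. Define

$$E_N=\Big\{\inf_{\theta'\in\mathcal K}\|\hat\varphi_N-\varphi_{\theta'}\|\le x_N\Big\}.$$

The set $\mathcal K$ has an $x_N$-net for the distance $D$ with $O(x_N^{-d_0})$ points. Apply inequality (12) around each of them, and inequality (8) to every $\theta$ that is further than $3x_N$ from the net. This gives

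$$\int_{B_N}P_\theta(E_N)\,\mathrm d\Pi\lesssim N^{-\alpha r}(\log N)^{-4}.$$

Under $Q$ the sequence $1_{E_N}L_n(B_N)/L_n^0$, $n\ge N$, is a non-negative supermartingale whose initial mean is at most this integral. By the maximal inequality,

$$Q\Big\{E_N,\ \sup_{n\ge N}L_n(B_N)/L_n^0>N^{-\alpha r}/\log N\Big\}\lesssim(\log N)^{-3}.$$

These bounds are summable, so $Q$-almost surely only finitely many of the events occur. By Fubini's theorem the same is true $P_{\theta_0}$-almost surely for almost every $\theta_0$. For $\theta_0\in\mathcal K$, inequality (8) shows that almost surely $E_N$ holds for all large $N$.

Inequality (13) then gives $P^\pi(B_N\mid X^n)\lesssim1/\log N$ for $N\le n<2N$ and all large $N$. To finish, replace $C$ by $C+1$ and exhaust $\Theta^*$ by countably many compact sets. ∎

## Appendix B: Proof of theorem 2

Write $g=g_\beta$ and $t=1-|x|$. Inside the unit ball we have $g\asymp t^{\beta-1}$, $|\nabla^2g|\lesssim t^{\beta-3}$ and $|\nabla\sqrt g|^2\lesssim t^{\beta-3}$. In particular, the Fisher information is finite.

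**Lemma 3.** Let $(q_0,\dots,q_r)$ be a probability vector with $q=1-q_0\le1/2$. Suppose that $\sum_jq_ju_j=0$ and $|u_j|\le u\le1/10$ for $j\ge1$. Then

$$h^2\Big\{\sum_jq_j\,g(\cdot-u_j),\ g\Big\}\lesssim qu^\beta+q^2u^4.$$

*Proof.* We have $|u_0|\le2qu$, so $\sum_jq_j|u_j|^2\lesssim qu^2$. Where $t\ge4u$, Taylor's formula bounds the difference of the two densities by $Cqu^2t^{\beta-3}$. This region contributes at most

$$Cq^2u^4\int_{4u}^1t^{\beta-5}\,\mathrm dt\lesssim q^2(u^4+u^\beta).$$

By subadditivity, the region $t<4u$ contributes at most $\sum_jq_j|u_j|^2\int_{t<5u}|\nabla\sqrt g|^2\lesssim qu^\beta$. ∎

The function $R$ in equation (4) equals 1 for $p\le1/n$. If $\beta<4$ it equals $(np)^{-1/\beta}$ thereafter. If $\beta>4$ it equals $(np)^{-1/\beta}$ up to $p=n^{-(\beta-4)/(2\beta-4)}$, and $(np^2)^{-1/4}$ thereafter. With $W_n=b_n^\alpha R(b_n)^d$, each case of the theorem therefore satisfies

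$$p^\alpha R(p)^d\le W_n\min(p/b_n,\ b_n/p)^c,\qquad0<p\le1.\tag{14}$$

*Denominator.* Attach all the extras to the first cluster. Let their shares of its mass lie in $[b_n/(4r),b_n/(2r)]$, and let their distances from its mean be at most $\varepsilon R(b_n)$. Let all cluster masses and means be within $\varepsilon\delta$ of their true values. The resulting set $S$ has $\Pi(S)\ge c(\varepsilon)\delta^{d_0}W_n^r$. Lemma 3 and (F) give $nh^2\lesssim\varepsilon^2$ on $S$.

*Numerator.* Let $Z=\{f_0=0\}$. Then $\int_Zg(x-\gamma)\,\mathrm dx\gtrsim\langle\gamma\rangle^\beta$. Near a true location this follows from $g\asymp t^{\beta-1}$. Elsewhere the integral is continuous, is positive because the true supports are disjoint closed unit balls, and tends to 1 at infinity.

Let $E$ be the event that no observation lies in $Z$ and $\|\hat\varphi_n-\varphi_{\theta_0}\|\le K\delta$. Then

$$P_\theta(E)\lesssim e^{-c\Delta},\qquad\Delta=D/\delta+nP_\theta(Z).$$

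On $\{\Delta\le\Lambda\}$ every extra satisfies $\langle\gamma_j\rangle\lesssim\Lambda R(p_j)$.

Let $B$ be the set on which one of the $r$ smallest weights is outside $[b_n/M,Mb_n]$. Leaders have weight at least $c$, so for large $M$ and $n$ some extra is then outside this interval. Inequalities (9) and (14) give

$$\Pi(B,\Delta\le\Lambda)\lesssim\Lambda^C\delta^{d_0}W_n^rM^{-c}.$$

By inequality (11) and lemma 2,

$$\limsup_nE_0P^\pi(B\mid X^n)\le Ce^{-cK^2}+C\varepsilon+C(K,\varepsilon)M^{-c}.$$

Let $M\to\infty$, and then $K\to\infty$ and $\varepsilon\to0$. ∎

## Appendix C: Proof of theorem 3

We use kernel (5). Write $w_1,w_2$ for the true weights, and translate so that the true locations are 0 and $a\in(8.9,9.1)$. Different blocks of $f_\theta$ have disjoint supports, and we describe each in its own co-ordinates. The first term in expression (5) is block 0.

For distinct integers $\xi_m$, the sequence $\xi_ma$ is equidistributed modulo $2\pi$ for almost every $a$ (Weyl, 1916). We may therefore work along infinitely many stages at which $\cos\xi a\le-1/2$. Put

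$$H=H_m,\qquad\sigma=n^{-7/8}H^{-1/2},\qquad A=\alpha(r-1)-1>8,\qquad J=n^{-1/3}\sigma\mu^A.$$

Since $1/H\le\log n$ and $\sigma/\mu=n^{-1/24}H^{-1/2}$,

$$\sigma^{\alpha r}\le\sigma^{A+1}=o(J).\tag{15}$$

Inside $(-20,30+a)$ the function $\psi(x)+\psi(x-a)$ vanishes exactly on $T=[10,2+a]$.

### C.1. Denominator

Consider first the following unnormalized mixtures.

(i) Component 1 has weight $w_1$ and location 0.

(ii) Components 2 and 3 have weights $w_2q_2$ and $w_2q_3$ and locations $a+u_2$ and $a+u_3$. Here $q_2+q_3=1$, $q_3\in[1/3,1/2]$, $\xi u_3\in[\varepsilon/2,\varepsilon]$ and $q_2u_2+q_3u_3=0$.

(iii) The other $r-1$ components have locations in $(3.9,4.1)$. Their total weight is within $\varepsilon\sigma$ of

$$t=w_2\mu\{q_2\cos\xi(a+u_2)+q_3\cos\xi(a+u_3)-\cos\xi a\}.$$

For small $\varepsilon$, convexity of the cosine near $\xi a$ gives $t\asymp\varepsilon^2\mu$. Now allow the two cluster means and the mass of the second cluster to move by $\varepsilon\delta$, and adjust $p_1$ so that the weights sum to 1. This defines a set $S$ with

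$$\Pi(S)\ge c(\varepsilon)\,\delta^3\,\xi^{-1}\sigma\mu^A=c(\varepsilon)\,\delta^3J.$$

We claim that $nh^2(f_\theta,f_0)\lesssim\varepsilon^2+o(1)$ on $S$. By (F) it suffices to treat the unnormalized mixtures.

Blocks after $m$ have total mass $O(n^{-2})$. In the other blocks, lemma 3 with $\beta=3$ shows that splitting the $\psi$-part costs $O(\varepsilon^3/n)$ in total. Let $v$ be the remaining perturbation in a block, and let $f$ be the true density of that block, both without the factor $H_{m'}$. By subadditivity and the triangle inequality, it remains to bound $\int v^2/f$.

In block 0, $v$ comes only from the components in (iii). Their supports are at a positive distance from $\{f=0\}$, because the gap $(5,8)$ of $\psi$ is moved over $T$. Hence $\int v^2/f\lesssim\mu^2$.

In blocks $1\le m'\le m$, $v$ is supported in $[-17,35]$. It is $O(n^{-2/3})$, because the second derivatives of $g_{m'}-\psi$ are uniformly bounded. For $m'<m$ we have $f\gtrsim1/n_{m-1}\ge1/\log n$ on this interval. For $m'=m$ we have $f\gtrsim1$ on it, except on $T'=[9.75,11.25]$. All these contributions are $o(1/n)$.

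On $T'$ in block $m$,

$$v(x)=\sum_{j\ge4}p_j+w_2\mu\Big\{\sum_{j=2}^3q_j\cos\xi(x-a-u_j)-\cos\xi(x-a)\Big\}.$$

Write $\xi x=\pi+y$ modulo $2\pi$, with $|y|\le\pi$. At $y=0$ we have $v=\sum_{j\ge4}p_j-t$. Thus $|v|\lesssim\varepsilon\sigma+\mu|y|$, whereas $f\gtrsim\nu y^2+\mu$. Therefore

$$H\int_{T'}\frac{v^2}f\lesssim H\Big\{\frac{\varepsilon^2\sigma^2}{(\mu\nu)^{1/2}}+\frac{\mu^2}\nu\Big\}=\frac{\varepsilon^2+H}n .$$

Since $H\to0$, the claim follows.

### C.2. Numerator

Let $V$ be the union of those intervals $\{|y|\le n^{-1/12}\}$ that lie wholly in $T$. Its length is of order $n^{-1/12}$. Let $F(\gamma)\ge0$ be the average of $g_m(\cdot-\gamma)$ over $V$. The definition of $g_m$ and the symmetry of the intervals give

$$F(0)+F(a)\lesssim\mu,\qquad F(u)\ge F(0),\qquad F(a+u)\ge F(a)-\mu\xi|u|\qquad(|u|\le1/4).\tag{16}$$

Call a location *inner* if it lies in $[1/4,a-1/4]$. For inner $\gamma$ the interval $T-\gamma$ is contained in neither $[0,2]$ nor $[10,12]$, so $\psi+\chi(\cdot-6.5)$ has a positive integral over it. As $V$ becomes equidistributed in $T$, we obtain $F(\gamma)\asymp1$ uniformly in inner $\gamma$ for large $m$.

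A component that is not inner puts mass at least $cp\langle\gamma\rangle^3$ on $Z=\{f_0=0\}$. This happens in block 0: beyond an outer edge if $\gamma\notin[0,a]$, and in $T$ otherwise.

Let $E$ be the event of Appendix B, intersected with the event that the number of observations in $V+100m$ is within $K\lambda$ of its $P_0$-mean, where $\lambda^2=Hn^{1/12}$. That mean is $O(\lambda^2)$, so $P_0(E^{\mathrm c})\lesssim K^{-2}$. A change of $\sigma$ in $\sum_jp_jF(\gamma_j)$ changes the mean count by an amount of order $\lambda\ge1$. Bernstein's inequality therefore gives $P_\theta(E)\lesssim e^{-c\Delta}$, with

$$\Delta=D/\delta+nP_\theta(Z)+\sigma^{-1}\Big|\sum_jp_jF(\gamma_j)-w_1F(0)-w_2F(a)\Big|.$$

Suppose that $\Delta\le\Lambda\le(\log n)^2$ and $p_{(3)}\le\tau$, with $\tau$ small. Label the leaders 1 and 2. Let $\ell$ be the number of inner components, and let $w\le\tau$ be the largest weight of the other extras, with $w=0$ if there are none. Each of those extras satisfies $p_j\langle\gamma_j\rangle\lesssim w^{2/3}(\Lambda/n)^{1/3}$. By lemma 1,

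$$|p_1-w_1|+|p_2-w_2|\lesssim\Lambda\delta+w,\qquad\xi|\gamma_2-a|\lesssim\Lambda(\xi\delta+w^{2/3}).$$

Use $p_2,\dots,p_k$ as co-ordinates for the weights. The inner weights sum to $O(\Lambda\delta)$, and $F(\gamma_1)\lesssim\nu+\gamma_1^2\lesssim\Lambda n^{-2/3}$. Adding the inner weights to $p_1$ therefore changes $p_1F(\gamma_1)$ by $o(\sigma)$, and it preserves the constraints of lemma 1 on the leaders.

It follows that $Y=\sum_{\text{inner}}p_jF(\gamma_j)$ lies within $2\Lambda\sigma$ of a number that does not depend on the inner components. By expression (16) and $\mu\xi\delta=1/n\le\sigma$, this number is at most $C\Lambda(\sigma+\mu w^{2/3})$.

Under the measure $\prod p_j^{\alpha-1}\mathrm dp_j$ the variable $Y$ has density $O(y^{\alpha\ell-1})$ when $\ell\ge1$. Up to a power of $\Lambda$, integration over the inner components thus gives at most

$$\sigma(\sigma+\mu w^{2/3})^{\alpha\ell-1}\quad\text{if }\alpha\ell\ge1,\qquad\sigma^{\alpha\ell}\quad\text{otherwise}.$$

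Again up to powers of $\Lambda$, the leaders then contribute $\delta^3$. Each non-inner extra other than the heaviest contributes

$$\int_0^1p^{\alpha-1}\min\{1,(np)^{-1/3}\}\,\mathrm dp\lesssim n^{-\alpha}\le\sigma^\alpha.$$

Summing over $\ell$, with the case $\ell=r$ giving the first term, we obtain

$$\begin{aligned}\Pi(p_{(3)}\le\tau,\ \Delta\le\Lambda)&\lesssim\Lambda^C\delta^3\Big[\sigma^{\alpha r}+\int_0^\tau w^{\alpha-1}\min\{1,(nw)^{-1/3}\}\,\sigma(\sigma+\mu w^{2/3})^A\,\mathrm dw\Big]\\&\lesssim\Lambda^C\delta^3(\sigma^{\alpha r}+\tau J).\end{aligned}$$

By inequalities (11) and (15) and lemma 2, along the chosen stages,

$$\limsup E_0P^\pi(p_{(3)}\le\tau\mid X^n)\le CK^{-2}+C\varepsilon+C(K,\varepsilon)\tau.$$

Let $\tau\to0$, and then $K\to\infty$ and $\varepsilon\to0$. ∎

## Appendix D: Proof of theorem 4

We use kernel (6). Write $w_1\ge w_2$ for the true weights and $a_1,a_2$ for the true locations. At stage $m$ put

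$$z_l=w_1e^{\mathrm i\xi_la_1}+w_2e^{\mathrm i\xi_la_2},\qquad l=1,\dots,N.$$

Digit number $n+l+1$ of $\gamma$ in base $q$ determines in which of $q$ equal arcs the phase $\xi_l\gamma$ lies. If $\gamma$ is uniform on a $q$-adic interval of length $q^{-n}$, these $N$ digits are independent and uniform.

### D.1. The exceptional set

Let $\mathcal U_m$ be the open set of $\theta_0$ for which $\big||z_l|-w_1\big|<4/q$ for all $l\le N$. Since $w_1-w_2<w_1<w_1+w_2$, some phase difference gives modulus exactly $w_1$. By changing $N$ digits of $a_2$ we can bring all $N$ phase differences within $2\pi/q$ of it, and then $\big||z_l|-w_1\big|\le\pi/q$. This moves $a_2$ by less than $q^{-n}$.

By Baire's theorem, $\limsup_m\mathcal U_m$ is a dense $G_\delta$-set. Fix $\theta_0$ in it, and work along the stages with $\theta_0\in\mathcal U_m$.

### D.2. Denominator

Let $U_1,U_2,U_3$ be independent uniform phases, and put $z=w_1e^{\mathrm iU_1}+(w_2/2)(e^{\mathrm iU_2}+e^{\mathrm iU_3})$. We may write $U_2=U_1+v+u$ and $U_3=U_1+v-u$, with $U_1$, $u$ and $v$ independent and uniform. Then

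$$|z|^2-w_1^2=w_2\cos u\,(2w_1\cos v+w_2\cos u).$$

The region where $|\cos u|\le|\cos v|$ and $|\cos u\cos v|\le c/q$ has measure at least $c'\log(q)/q$. The argument of $z$ is uniform and independent of $|z|$. Hence

$$P(|z-z_l|\le6/q)\gtrsim q^{-2}\log q.$$

It follows that a fraction of at least $cq^{-2}\log q$ of the triples of arcs satisfy $|z-z_l|\le13/q$ throughout.

Define $S$ by the following conditions.

(i) The weights are within $1/n$ of $(w_1,w_2/2,w_2/2,0,\dots,0)$.

(ii) The locations $(\gamma_1,\gamma_2,\gamma_3)$ are within $1/n$ of $(a_1,a_2,a_2)$.

(iii) For each $l$ their three phases lie in one of these triples of arcs.

By independence of the digits, $\Pi(S)\ge n^{-C}(cq^{-2}\log q)^N$.

On $S$ we have $f_\theta\ge(1-C/n)\tilde f$, where $\tilde f$ has locations $(\gamma_1,\gamma_2,\gamma_3)$ and weights exactly $(w_1,w_2/2,w_2/2)$. By condition (7), the function $g_{<m}$ and the blocks after $m$ contribute $O(g_*\log(n)/n)$ to $\tilde f-f_0$. Block $m$ contributes

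$$(nq)^{-1/2}\,\mathrm{Im}\sum_le^{\mathrm i\xi_lx}G_l(x).$$

Here $G_l$ is supported in $|x|\le3q$ and $|G_l|+|G_l'|\lesssim1/q$. This follows from (iii) and from $\Phi\{(x-\gamma)/q\}=\Phi(x/q)+O(1/q)$ for bounded $\gamma$. After squaring, integration by parts bounds each cross-term by $O(q^{-n})$. Since $1/g_*\lesssim q^2$ on the support,

$$\int(\tilde f-f_0)^2/g_*\lesssim N/n.$$

Both $\tilde f$ and $f_0$ are comparable with $g_*$. Hence the mean and the second moment of $\log(\tilde f/f_0)$ under $f_0$ are $O(N/n)$. Apply Jensen's inequality to the average over $S$, and then Chebyshev's inequality. With probability tending to 1,

$$L_n/f_0^n\ge e^{-CN}(q^{-2}\log q)^N.\tag{17}$$

### D.3. Numerator

Define $Y\in\mathbb C^N$ and $\Psi$ by

$$Y_l=(q/n)^{1/2}\sum_{i=1}^n\Phi(X_i/q)e^{\mathrm i\xi_lX_i},\qquad\Psi(u)=\int\Phi(x)\Phi(x-u)\,\mathrm dx.$$

Then $|\Psi|\le1$ and $\Psi(u)=1+O(|u|)$. Uniformly in $\theta$,

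$$E_\theta Y_l=\frac{\mathrm iq}2\sum_jp_j\Psi(\gamma_j/q)e^{\mathrm i\xi_l\gamma_j}+O(1).\tag{18}$$

The main term comes from frequency $\xi_l$ in block $m$. The other terms from that block, and the term from $g_{<m}$, oscillate at frequency at least $q^n$ and are negligible after integration by parts. Later blocks contribute $O\{(q/n)^{1/2}\}$ by condition (7).

Suppose that $D\le2n^{-1/4}$. By lemma 1 the components outside $I_1\cup I_2$ have total weight $O(n^{-1/4})$. Thus $f_\theta\lesssim q^{-2}$ on the support of $\Phi(\cdot/q)$. For a unit vector $v\in\mathbb C^N$, the variance of $\mathrm{Re}\sum_l\bar v_lY_l$ is consequently at most

$$Cq^{-1}\int\Phi(x/q)^2\Big|\sum_l\bar v_le^{\mathrm i\xi_lx}\Big|^2\mathrm dx\lesssim1.$$

Its $n$ summands are $O\{(qN/n)^{1/2}\}$, and $|E_\theta Y-E_0Y|\lesssim qN^{1/2}$. The product of these two bounds tends to 0.

Let

$$E=\{|Y-E_0Y|^2\le KN,\ \|\hat\varphi_n-\varphi_{\theta_0}\|\le n^{-1/4}\}.$$

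Then $P_0(E^{\mathrm c})\le C/K+o(1)$. Bernstein's inequality in the direction of $E_\theta Y-E_0Y$ gives

$$P_\theta(E)\le\exp\{C(K)N-c\,|E_\theta Y-E_0Y|^2\}.\tag{19}$$

If instead $D>2n^{-1/4}$, inequality (8) gives $P_\theta(E)\le Ce^{-c\sqrt n}\le q^{-2N}$ for large $m$.

Put $\tau=w_2/10$ and $B=\{\sum_{j\ge3}p_{(j)}\le\tau\}$, and let $\theta\in B$ satisfy $D\le2n^{-1/4}$. The two heaviest components are then the leaders. Label them 1 and 2, so that $|p_i-w_i|\le\tau+o(1)$. By equation (18),

$$|E_\theta Y_l-E_0Y_l|\ge\frac q2\,\big|p_1e^{\mathrm i\xi_l\gamma_1}+p_2e^{\mathrm i\xi_l\gamma_2}-y_l\big|-C,$$

where $y_l$ does not depend on $(\gamma_1,\gamma_2)$ and $\big||y_l|-w_1\big|\le2\tau$.

The point $y_l$ lies in the annulus $|p_1-p_2|<|y|<p_1+p_2$, at distance at least $5\tau$ from its boundary. It therefore has two preimages under $(u,v)\mapsto p_1e^{\mathrm iu}+p_2e^{\mathrm iv}$, and the Jacobian is bounded away from 0 at both. By compactness, $|p_1e^{\mathrm iu}+p_2e^{\mathrm iv}-y_l|$ is at least a constant times the distance from $(u,v)$ to these preimages. Consequently,

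$$\sum_{\text{pairs of arcs}}\ \sup\ \exp\big(-cq^2|p_1e^{\mathrm iu}+p_2e^{\mathrm iv}-y_l|^2\big)\le C,$$

each supremum being taken over $(u,v)$ in the given pair of arcs.

Integrate inequality (19) first over $\gamma_1$ and $\gamma_2$, which range over bounded intervals. Since $\pi$ is bounded and the digits are independent,

$$\int_BP_\theta(E)\,\mathrm d\Pi\le e^{C(K)N}q^{-2N}.\tag{20}$$

Inequalities (10), (17) and (20) give

$$E_0P^\pi(B\mid X^n)\le C/K+o(1)+\{e^{C(K)}/\log q\}^N.$$

Letting $m\to\infty$ and then $K\to\infty$ proves the theorem.

Inequality (20) also holds for the two-component model, in which $B$ is the whole parameter space. Together with inequalities (10) and (17), this proves the statement about Bayes factors in Section 2.2. ∎
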